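# The Worst-Case Number of Bottlenecks in Formal Concept Sampling Is (5/4+o(1))ⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to subexponential factors, how many bottlenecks the Metropolis-Hastings chain of Boley, Gärtner, and Grosskreutz for uniform concept sampling can have. On a context with $n$ attributes and $m\ge n$ objects, at most $2(5/4)^n$ disjoint sets of concepts have conductance below $1/(32mn^3)$. Conversely, for every fixed small $\zeta>0$ there are contexts with $O(n)$ objects and $(5/4-\zeta)^n$ disjoint sets of exponentially small conductance.

The same base governs the cost of repairing the sampler. In time $(5/4)^n\,\mathrm{poly}(n,m)/\epsilon^2$ we compute, with probability at least $3/4$, a list of start states from which the chain comes $\epsilon$-close to uniform in polynomially many steps. For samplers that access the data only through a closure oracle, base $5/4$ is both sufficient and necessary for preprocessing that yields polynomial time per sample.

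## 1 Introduction

We study how badly Markov chain sampling of formal concepts, i.e., closed itemsets, can fail, and what it costs to prevent this. Boley, Gärtner, and Grosskreutz [3] introduced a random walk on the concept lattice, which we call the *concept chain*. Their Proposition 4 shows that it can mix exponentially slowly, using a lattice made of two halves that barely communicate.

Two halves are a mild obstacle, since one start state in each, chosen with the right probabilities, overcomes it. How much help the chain needs in general depends on how many such parts a lattice can have. With $n$ attributes there can be $2^n$ concepts, so a priori the answer could be anywhere up to $2^n$. We show that it is $(5/4+o(1))^n$.

**1.1 Outline and Contributions** Throughout, the target distribution is uniform, and the context has $n$ attributes and $m\ge n$ objects. After fixing notation (Section 2), we prove the following.

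- At most $2(5/4)^n$ disjoint sets of concepts have conductance at most $1/(32mn^3)$ (Theorem 4).
- For every $\zeta\in(0,1/4)$ and all large $n$, some context with $O(n)$ objects has $(5/4-\zeta)^n$ disjoint sets of conductance $2^{-\Omega(n)}$ (Theorem 6).
- Randomized preprocessing in time $(5/4)^n\mathrm{poly}(n,m)/\epsilon^2$ produces a list of start states. With probability at least $3/4$, the unchanged chain, started at a random entry, is $\epsilon$-close to uniform after polynomially many steps. A variant needs only a closure oracle (Theorem 10).
- A sampler that works for all closure operators and makes polynomially many closure queries per sample needs $(5/4-o(1))^n$ bits of preprocessed information (Theorem 11). The contexts behind this oracle bound have exponentially many objects.

None of these results uses a complexity assumption.

**1.2 Motivation** The sampler of [3] is meant to supply as many patterns as a user asks for, each at a small cost. In the worst case this is impossible without preparation. Goldberg, Gysel, and Lapinskas [9] proved that approximately counting maximal independent sets of bipartite graphs, and hence concepts, is as hard as approximating #SAT. By the reduction from counting to sampling in [3], there is no polynomial time almost uniform sampler unless $\mathbf{NP}=\mathbf{RP}$.

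It is therefore natural to pay an exponential price once and to sample cheaply afterwards. The best general method that we know of is the enumerate-or-sample principle, recently developed by Clinch et al. [6] for approximate counting. Given a budget $S$, one lists up to $S$ concepts. If the listing does not finish, a random attribute set is closed with probability at least $S/2^n$, and rejection sampling applies. This gives time about $2^{n/2}$ for a single sample. However, it guarantees polynomial time per sample only when $S$ is about $2^n$. We lower this base from $2$ to $5/4$.

**1.3 Related Work and Challenges** Higher-order Cheeger inequalities [13] relate the number of disjoint bottlenecks of a chain to its number of eigenvalues near $1$. Koehler, Lee, and Vuong [12] showed that about as many independent stationary samples as there are such eigenvalues form a good start distribution. To use this idea we must bound that number for every context. We must also find the start states without already having a sampler.

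The lower bound poses a different difficulty. A product of $r$ copies of the example in [3] has $2^r$ bottlenecks, but their conductance is only about $2^{-n/(2r)}$. To obtain many bottlenecks that are all exponentially deep, we concatenate two codes. The inner one is a random code for the Z-channel with crossover probability $1/2$, whose capacity is $\log_2(5/4)$ (see [10]). The outer one is an expander code [15]. Such parity checks are known to create barriers for local dynamics [14]. Other borrowed techniques are credited where they are used.

## 2 Background

**2.1 Formal concept analysis** A context $(A,O,\mathcal D)$ consists of attributes $A=\{1,\dots,n\}$, a set $O$ of $m$ objects, and a relation $\mathcal D\subseteq A\times O$. Write $A[o]$ for the set of attributes of object $o$. The *closure* $\phi(X)$ of $X\subseteq A$ is the intersection of all sets $A[o]$ containing $X$, where the empty intersection is $A$.

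We identify a concept with its intent, i.e., with a set $I=\phi(I)$, and write $N\le 2^n$ for the number of concepts. A *cover* is a pair of concepts $I\subsetneq I'$ with no concept strictly between them. Logarithms are binary unless written $\ln$, and
$$R=(5/4)^n=\sum_{X\subseteq A}4^{-|X|}.$$

**2.2 The concept chain** In state $I$ the chain of [3] tosses a fair coin. Depending on the outcome, it proposes $\phi(I\cup\{a\})$ for a uniform $a\in A$, or $I\cap A[o]$ for a uniform $o\in O$. Let $q$ denote these proposal probabilities. For the uniform target, the Metropolis-Hastings rule gives the symmetric transition matrix with
$$P(I,I')=\min\{q(I,I'),q(I',I)\}\qquad(I\ne I').$$
Transposing the context does not change the chain, so assuming $1\le n\le m$ loses nothing. We need three facts.

- **(P1)** $P(I,I)\ge 1/(2m)$. Indeed, if $I$ is nonempty, its attributes propose $I$ itself, and otherwise every object does.
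- **(P2)** $P(I,I')\ge 1/(2m)$ for every cover $I\subsetneq I'$. Any $a\in I'\setminus I$ proposes the upward move, and any object containing $I$ but not $I'$ proposes the downward move.
- **(P3)** If $I\neq I'$ and $P(I,I')>0$, then one of the two is the closure of the other together with a single attribute.

Let $\|\cdot\|$ be the Euclidean norm and $\mathrm{Id}$ the identity matrix. Every symmetric matrix $Q$ satisfies
$$f^\top(\mathrm{Id}-Q)f=\sum_{\{x,y\}}Q(x,y)\big(f(x)-f(y)\big)^2+\sum_x\Big(1-\sum_yQ(x,y)\Big)f(x)^2.\tag{2.1}$$
The *conductance* of a nonempty set $W$ of states is
$$\Phi(W)=\frac1{|W|}\sum_{x\in W,\,y\notin W}P(x,y)=\frac{\mathbf 1_W^\top(\mathrm{Id}-P)\mathbf 1_W}{|W|}.$$
A walk started uniformly in $W$ leaves it within $t$ steps with probability at most $t\,\Phi(W)$. Closeness of distributions refers to total variation distance.

## 3 Counting Bottlenecks

We first replace the concept lattice by a downward closed set family. An entropy argument on this family gives the upper bound. We then construct contexts that attain it.

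**3.1 Keys** Minimal generators are known to be closed under taking subsets [2], and choosing among them by a total order is also a known device (see [11]). We use the following version.

**Definition 1. (Key)** *The key of a concept $I$ is the set $X$ with $\phi(X)=I$ that has the smallest weight $\sum_{a\in X}2^a$. The family of all $N$ keys is denoted by $\Delta$.*

**Lemma 1.** *Every subset of a key is a key. The key of a concept can be computed with $n$ evaluations of $\phi$.*

*Proof.* Let $X'\subseteq X\in\Delta$. If some $Y$ lighter than $X'$ had the same closure as $X'$, then $(X\setminus X')\cup Y$ would be lighter than $X$ and have the same closure as $X$. This is impossible.

To find the key of $I$, start from $I$ and, for $a=n,\dots,1$, delete $a$ whenever the closure remains $I$. This is optimal because $2^a$ exceeds the sum of all smaller weights and $\phi$ is monotone. □

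From now on we index states by keys when convenient. For $f:\Delta\to\mathbb R$ put
$$\mathcal E(f)=\sum_{X\in\Delta}\sum_{a\in X}\big(f(X)-f(X\setminus\{a\})\big)^2 .$$

**Definition 2. (Local chain)** *Let $\beta\in(0,1]$. A symmetric stochastic matrix $P$ on $\Delta$ is $\beta$-local if its diagonal entries are at least $\beta$ and $f^\top(\mathrm{Id}-P)f\ge\beta\,\mathcal E(f)$ for all $f$.*

One example is the *key walk*. It picks $a\in A$ uniformly and, with probability $1/2$, toggles $a$ if the result is a key. By (2.1) it is $1/(2n)$-local. A step needs $O(n)$ evaluations of $\phi$ and no other access to the context.

The concept chain is another example, by a path comparison in the style of [7].

**Lemma 2.** *The concept chain is $1/(2mn^2)$-local.*

*Proof.* The diagonal is bounded by (P1). For each pair $(X,a)$ with $a\in X\in\Delta$, fix an ascending path of at most $n$ covers from $\phi(X\setminus\{a\})$ to $\phi(X)$. Every concept $Z$ on this path satisfies $\phi(Z\cup\{a\})=\phi(X)$. Thus $Z$ and $a$ determine $X$, and each cover lies on at most $n$ paths. By Cauchy-Schwarz, (P2), and (2.1),
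$$\mathcal E(f)\le n^2\sum_{\text{covers }Z\subsetneq Z'}\big(f(Z)-f(Z')\big)^2\le 2mn^2\,f^\top(\mathrm{Id}-P)f.\qquad\square$$

**3.2 Upper Bound** The central observation is that a bottleneck whose keys have average size $\mu$ contains at least $4^\mu/2$ concepts. We prove this for functions, adapting the entropy proof of the edge-isoperimetric inequality for the cube (see [4, Chapter 4]). For $f\ne0$ let
$$\mu(f)=\sum_{X\in\Delta}|X|\,f(X)^2/\|f\|^2 .$$

**Lemma 3.** *If $f\neq0$ and $\mathcal E(f)\le\|f\|^2/(16n)$, then $4^{\mu(f)}\le2\,|\mathrm{supp}\,f|$.*

*Proof.* Assume $\|f\|=1$, and let $Y$ be a random key with distribution $f^2$. By the chain rule, and since conditioning does not increase entropy,
$$\log|\mathrm{supp}\,f|\ \ge\ H(Y)\ \ge\ \sum_{a\in A}H\big(\mathbf 1[a\in Y]\ \big|\ Y\setminus\{a\}\big).$$
Let $a\in X\in\Delta$, and put $u=f(X)$ and $v=f(X\setminus\{a\})$. The binary entropy function satisfies $H_2(p)\ge2\min\{p,1-p\}$. Hence the event $Y\setminus\{a\}=X\setminus\{a\}$ contributes at least
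$$2\min\{u^2,v^2\}\ \ge\ 2u^2-4|u|\,|u-v|$$
to the term of $a$. Summing over all pairs $(X,a)$ and applying Cauchy-Schwarz gives
$$H(Y)\ge2\mu(f)-4\sqrt{\mu(f)\,\mathcal E(f)}\ge2\mu(f)-1,$$
because $\mu(f)\le n$. □

**Theorem 4.** *A $\beta$-local chain has at most $2(5/4)^n$ pairwise disjoint nonempty sets of conductance at most $\beta/(16n)$. For the concept chain this threshold is $1/(32mn^3)$.*

*Proof.* If $\Phi(W)\le\beta/(16n)$, then Lemma 3 applies to $\mathbf 1_W$. By convexity,
$$\sum_{X\in W}4^{-|X|}\ \ge\ |W|\,4^{-\mu(\mathbf 1_W)}\ \ge\ 1/2 .$$
For disjoint sets $W$ the left-hand sides add up to at most $R$. □

**3.3 A Matching Construction** The sum defining $R$ is dominated by sets of size $n/5$. This suggests packing power sets of dimension $2n/5$ that hardly overlap, and random coding provides such a packing. Given sets $B_1,\dots,B_M$, call a subset of $B_i$ *private* if it lies in no $B_j$ with $j\ne i$.

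**Lemma 5.** *For every $\zeta\in(0,1/4)$ there are $\eta\in(0,1/5)$ and $\theta\in(0,1)$ with the following property. For an integer $b$ let*
$$s=\lfloor 2b/5\rfloor,\quad k=\lfloor(1/5-\eta)b\rfloor,\quad M=\Big\lceil b^22^{-s}\tbinom bk\Big\rceil,\quad p=\tbinom sk\big/\tbinom bk ,$$
*and let $B_1,\dots,B_M$ be independent uniform $s$-subsets of $\{1,\dots,b\}$. Then:*

*(i) For large $b$, we have $M\ge2(5/4-\zeta)^b$ and $Mp\le2^{-2\theta b}$.*

*(ii) With probability $1-o(1)$ as $b\to\infty$, all but $o(M)$ of the $B_i$ have at most $2^{s-\theta b}$ subsets that are not private.*

*Proof.* We have $\log\big(2^{-s}\binom bk\big)=(H_2(1/5-\eta)-2/5+o(1))\,b$, and $H_2(1/5)-2/5=\log(5/4)$. So the bound on $M$ holds for small $\eta$.

By Hoeffding's inequality, $\tau=2^{-s}\sum_{j\le k}\binom sj$ is $2^{-\Omega(b)}$. Since $Mp\le2b^2\tau$, there is a $\theta\in(0,1)$ with $\tau+Mp\le2^{-2\theta b}$ for large $b$. This proves (i).

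A fixed set of size at least $k$ lies in $B_j$ with probability at most $p$. Hence the expected fraction of subsets of $B_i$ that are not private is at most $\tau+Mp$. By Markov's inequality this fraction exceeds $2^{-\theta b}$ with probability at most $2^{-\theta b}$. Applying Markov's inequality to the number of such indices $i$ gives (ii). □

Using this packing with $b=n$ would take one object per bottleneck. Instead we use it on blocks of constant size and tie the blocks together by parity checks. A satisfied check frees some extra attributes and thereby multiplies the number of concepts.

**Theorem 6.** *For every $\zeta\in(0,1/4)$ there are $C,\delta>0$ such that for all large $n$ the following holds. Some context with $n$ attributes and between $n$ and $Cn$ objects has at least $(5/4-\zeta)^n$ pairwise disjoint nonempty sets of concepts, each of conductance at most $2^{-\delta n}$ in the concept chain.*

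*Proof.* Take $\theta$ from Lemma 5 for $\zeta/2$, and put $\rho=\theta/4$. We fix a large integer $D$, and then an integer $b$ that is large in terms of $D$.

By Lemma 5 there are $L\ge(5/4-\zeta/2)^b$ subsets $B_i$ of $\{1,\dots,b\}$, each of size $s$ and with at most $\alpha2^s$ non-private subsets, where $\alpha=2^{-\theta b}\le1/2$. We index them by *labels* $i\in\mathbb Z_L$. Let $\mathcal F$ be the family of all their subsets.

For an integer $d$ put
$$r=Dd,\qquad h=\lceil25\,d\ln(2eD)/\rho\rceil,\qquad g=\lceil12bd/(\rho h)\rceil .$$
Choose $d$ maximal with $rb+12bd/\rho+h\le n$. Then
$$rb+gh\ \le\ n\ \le\ rb\big(1+12/(\rho D)\big)+h+O(1).\tag{3.2}$$
The ratio $h/r$ is arbitrarily small for large $D$, so we may assume $n\le3rb$.

*Checks.* A check is a tuple in $\{1,\dots,r\}^D$. Consider pairs $S'\subseteq S\subseteq\{1,\dots,r\}$ with $|S|=d$. There are at most $(2eD)^d$ of them. A check *isolates* such a pair if exactly one of its $D$ entries lies in $S$, and this entry lies in $S'$.

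If $|S'|\ge\rho d$, a uniformly random check isolates the pair with probability at least $\rho(1-1/D)^{D-1}\ge\rho/3$. By Chernoff's bound, fewer than $\rho h/6$ of $h$ independent checks do so with probability at most $e^{-\rho h/24}<(2eD)^{-d}$. We can therefore fix $h$ checks such that

(∗) every pair with $|S'|\ge\rho d$ is isolated by at least $\rho h/6$ checks.

A *solution* of a check $(j_1,\dots,j_D)$ assigns labels $c_j$ to the indices occurring in it so that $c_{j_1}+\dots+c_{j_D}=0$ in $\mathbb Z_L$.

*The context.* There are $r$ blocks of $b$ attributes, each a copy of $\{1,\dots,b\}$. Each check has $g$ further attributes of its own. The remaining $n-rb-gh$ attributes belong to every object and play no role. We describe the objects by what they lack.

- For each block $j$ and each $Y\in\mathcal F$, one object lacks exactly the attributes of block $j$ outside $Y$.
- For each check, each of its attributes $y$, and each of its solutions $c$, one object lacks exactly $y$ and, in every block $j$ of the check, the attributes outside $B_{c_j}$.

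There are at least $r2^s\ge n$ and at most $r2^b+ghL^D=O(n)$ objects.

Let $X=(X_1,\dots,X_r)$, where each $X_j$ is a member of $\mathcal F$ or the full block. Say that $X$ *passes* a check if some solution $c$ has $X_j\subseteq B_{c_j}$ for all blocks $j$ of the check. We claim that the concepts are exactly the sets consisting of

- such an $X$,
- all attributes of the checks that $X$ fails, and
- arbitrary attributes of the checks that $X$ passes.

This family contains $A$ and all object intents. It is closed under intersection, since shrinking $X$ preserves passing. Conversely, each member is an intersection of object intents, using one for each block that is not full and one for each missing check attribute. This proves the claim.

Two consequences follow. First, an $X$ that fails $u$ checks belongs to exactly $2^{g(h-u)}$ concepts. Second, filling up one block and all check attributes of a concept gives a concept. So adding one attribute and taking the closure changes at most one block. By (P3), the same holds for every step of the chain.

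*The bottlenecks.* At least $L^{r-h}$ words $c\in\mathbb Z_L^r$ solve all checks, because they form the kernel of a homomorphism to $\mathbb Z_L^h$. A Hamming ball of radius $2d$ has at most $2^rL^{2d}$ elements. A greedy choice thus gives at least
$$2^{-r}L^{\,r-h-2d}$$
such words with pairwise distance greater than $2d$. By (3.2) this number is at least $(5/4-\zeta)^n$ once $D$, $b$, and $n$ are large.

For a chosen word $c$, say that block $j$ *agrees* if $X_j$ is a private subset of $B_{c_j}$. Let $W_c$ be the set of concepts in which at most $d$ blocks disagree. A private subset determines its label, so the sets $W_c$ are pairwise disjoint.

*Conductance.* The chain can leave $W_c$ only from concepts with exactly $d$ disagreeing blocks. Hence $\Phi(W_c)$ is at most their number divided by the number $N_0$ of concepts in which all blocks agree. Note that the latter concepts pass all checks.

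Classify the former concepts by the set $S$ of disagreeing blocks and the set $S'\subseteq S$ of blocks with $X_j\not\subseteq B_{c_j}$. An agreeing block has at least $2^{s-1}$ possible values. A block in $S\setminus S'$ has at most $\alpha2^s$, and a block in $S'$ has at most $2^b$.

Moreover, every check that isolates $(S,S')$ fails. Its agreeing blocks force their labels to be those of $c$. The equation then forces the label $c_j$ on its one remaining block $j$, although $X_j\not\subseteq B_{c_j}$.

If $u$ checks isolate $(S,S')$, the class therefore has size at most
$$N_0\,(2\alpha)^{d-|S'|}\,2^{b|S'|}\,2^{-gu}.$$
If $|S'|<\rho d$, this is at most $N_02^{d-\theta(1-\rho)bd+\rho bd}\le N_02^{d-\theta bd/2}$. If $|S'|\ge\rho d$, then $gu\ge2bd$ by (∗), and the size is at most $N_02^{-bd}$, which is smaller still. Summing over the classes gives, for large $b$,
$$\Phi(W_c)\le\big(4eD\,2^{-\theta b/2}\big)^d\le2^{-d}\le2^{-n/(3bD)}.\qquad\square$$

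## 4 Sampling after Preprocessing

Theorem 4 suggests that about $R$ well-placed start states should suffice on every context. In this section we prove this and compute such states. Throughout, $P$ is a $\beta$-local chain and
$$t=\lceil32n^2/\beta^2\rceil .$$

**4.1 Return Probabilities** If functions of small support spread quickly, then return probabilities are small. The next lemma is the truncation argument behind the spectral profile of [8]. We include a proof because we need it for chains that may terminate.

**Lemma 7.** *Let $Q$ be a symmetric nonnegative matrix with row sums at most $1$ and diagonal entries at least $\beta'>0$. Let $\sigma,\gamma>0$, and suppose that $f^\top(\mathrm{Id}-Q)f\ge\gamma\|f\|^2$ whenever $|\mathrm{supp}\,f|\le\sigma$. Then for all states $x$ and integers $i\ge0$,*
$$Q^{2i}(x,x)\le\max\{4/\sigma,\ e^{-\beta'\gamma i}\}.$$

*Proof.* Let $u=Q^i\mathbf 1_{\{x\}}$. Then $u\ge0$, its entries sum to at most $1$, and $\|u\|^2=Q^{2i}(x,x)$ is non-increasing in $i$.

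Suppose $\|u\|^2\ge4/\sigma$, and let $f=\max\{u-1/\sigma,0\}$. Then $|\mathrm{supp}\,f|\le\sigma$ and $\|f\|^2\ge\|u\|^2-2/\sigma\ge\|u\|^2/2$. Passing from $u$ to $f$ increases no term of (2.1), so $u^\top(\mathrm{Id}-Q)u\ge\gamma\|u\|^2/2$.

By Gershgorin's theorem the eigenvalues of $Q$ lie in $[2\beta'-1,1]$. Therefore
$$\|u\|^2-\|Qu\|^2\ge2\beta'\,u^\top(\mathrm{Id}-Q)u\ge\beta'\gamma\|u\|^2 .$$
So $\|u\|^2$ is multiplied by at most $e^{-\beta'\gamma}$ in each step until it falls below $4/\sigma$. □

Relating traces to the expansion of small sets is an idea from [1]. Here the meaning of "small" depends on the key size, and we handle this by cutting each closed walk at a smallest key.

**Lemma 8.** $\operatorname{tr}P^{2t}\le32\,tR$.

*Proof.* Let $P_k$ be the submatrix of $P$ on the keys of size at least $k$. Let $f\ne0$ be supported on at most $4^k/4$ such keys. Then $4^{\mu(f)}>2|\mathrm{supp}\,f|$, so Lemma 3 yields
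$$f^\top(\mathrm{Id}-P_k)f\ge\beta\,\mathcal E(f)\ge\beta\|f\|^2/(16n).$$
Lemma 7 now gives $P_k^{2t}(X,X)\le\max\{16\cdot4^{-k},e^{-2n}\}=16\cdot4^{-k}$.

The trace is the total weight of all closed walks of length $2t$. Each such walk has a cyclic shift that starts at one of its smallest keys, and at most $2t$ walks have a given shift. Hence
$$\operatorname{tr}P^{2t}\le2t\sum_{X\in\Delta}P_{|X|}^{2t}(X,X)\le32\,tR.\qquad\square$$

In particular, $P$ has at most $64\,tR$ eigenvalues that are at least $1-1/(4t)$.

**4.2 Computing Start States** Let $\nu(X)=4^{-|X|}/R$. This is the distribution of a set containing each attribute independently with probability $1/5$. By the proof of Theorem 4, it hits every bottleneck with probability at least $1/(2R)$. It remains to give each bottleneck its correct weight.

For this we start walks from $\nu$ and terminate them at a rate proportional to $\nu$, a regeneration scheme of the kind studied in [16]. For a guess $z$ of $N$ let $\kappa_z(X)=\min\{1,z\nu(X)\}$. Also let
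$$V=2^{16}n^2tR/\beta .$$

---
**Algorithm 1** Start States

Input: closure operator $\phi$, a $\beta$-local chain $P$, accuracy $\epsilon\in(0,1)$
Output: a list of keys

1. $K\leftarrow\lceil64V/\epsilon^2\rceil$
2. **for** $z=2^n,2^{n-1},\dots,1$ **do**
3. &emsp; empty the list and run Excursion($z$) independently $K$ times; **fail** as soon as the list has more than $5K$ entries
4. &emsp; **if** the list has at least $K$ entries **then return** it
5. **fail**

Excursion($z$):

1. **draw** $X\sim\nu$; **if** $X$ is not a key **then stop**
2. **stop** with probability $1-\kappa_z(X)/(z\nu(X))$
3. append $X$ to the list
4. do exactly one of the following: **stop** (probability $\kappa_z(X)/4$), move $X$ by one step of $P$ (probability $1/4$), or keep $X$ (otherwise)
5. **goto** 3

---

The first entry of an excursion is the key $X$ with probability $\kappa_z(X)/z$. Subsequent entries follow the symmetric substochastic matrix
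$$Q=\mathrm{Id}-\tfrac14\big(\mathrm{Id}-P+\operatorname{diag}\kappa_z\big).$$
Its diagonal is at least $1/2$ and $\kappa_z>0$, so its eigenvalues lie in $[0,1)$. Let $G=\sum_{i\ge0}Q^i=(\mathrm{Id}-Q)^{-1}$. From $(\mathrm{Id}-Q)\mathbf 1=\kappa_z/4$ we obtain
$$G\kappa_z/z=(4/z)\,\mathbf 1.\tag{4.3}$$
Thus an excursion lists every key exactly $4/z$ times in expectation. The next lemma controls the variance.

**Lemma 9.** *If $z\ge N$, then $\operatorname{tr}(GP^{2t})\le V$.*

*Proof.* We first show that every unit vector $f$ with $|\mathrm{supp}\,f|\le\sigma$ satisfies
$$f^\top(\mathrm{Id}-Q)f\ \ge\ \frac{\min\{\beta,\ N/(R\sigma)\}}{64n}.\tag{4.4}$$
If $\mathcal E(f)>1/(16n)$, this follows from locality. Otherwise $4^{\mu(f)}\le2\sigma$ by Lemma 3. By Markov's inequality, the keys of size at most $\mu(f)+1$ have $f^2$-mass at least $1/(\mu(f)+1)\ge1/(2n)$. On these keys $z\nu(X)\ge N/(8R\sigma)$. The term $\frac14\sum_X\kappa_z(X)f(X)^2$ then gives (4.4).

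Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\mathrm{Id}-Q$, with orthonormal eigenvectors $v_j$. Fix $j$ and put
$$\sigma=16N/j,\qquad\gamma=\frac{\min\{\beta,\ j/(16R)\}}{64n},\qquad i=\lceil5n/\gamma\rceil\le6n/\gamma .$$
Since $e^{-5n/2}\le1/(4N)$, Lemma 7 with $\beta'=1/2$ bounds each diagonal entry of $Q^{2i}$ by $j/(4N)$. Hence
$$j\,(1-2i\lambda_j)\le j\,(1-\lambda_j)^{2i}\le\operatorname{tr}Q^{2i}\le j/4 .$$
It follows that $\lambda_j\ge3/(8i)\ge\gamma/(16n)$, and so $1/\lambda_j\le2^{10}n^2(1/\beta+16R/j)$.

The numbers $w_j=v_j^\top P^{2t}v_j$ lie in $[0,1]$, and by Lemma 8 they sum to at most $32tR$. Using $\sum_{j\le N}1/j\le2n$, we conclude that
$$\operatorname{tr}(GP^{2t})=\sum_j\frac{w_j}{\lambda_j}\le2^{10}n^2\Big(\frac{32tR}\beta+32nR\Big)\le V.\qquad\square$$

**Theorem 10.** *With probability at least $3/4$, Algorithm 1 returns a list such that $t$ steps of $P$ from a uniformly chosen entry give a distribution $\epsilon$-close to uniform. In particular:*

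*(a) For the concept chain, $t=128m^2n^6$ and the algorithm runs in time $(5/4)^n\,\mathrm{poly}(n,m)/\epsilon^2$.*

*(b) For the key walk, $t=128n^4$. Given only an oracle for $\phi$, the algorithm runs in time $(5/4)^n\,\mathrm{poly}(n)/\epsilon^2$, and each sample then takes time $\mathrm{poly}(n)$.*

*Proof.* There are at most $n+1$ rounds. Each makes $O(K)$ key computations and steps of $P$, and $K=O(n^4R/(\beta^3\epsilon^2))$. This gives the time bounds.

For correctness, imagine that all rounds are run to completion, and fix one with $z\ge N$. Let $X_0,X_1,\dots$ be the entries of one excursion, and let $y$ be the vector counting them. By the Markov property, (4.3), and Lemma 9,
$$\mathbb E\|P^ty\|^2\le2\,\mathbb E\sum_{i\le i'}P^{2t}(X_i,X_{i'})=2\sum_{X,Y}\frac4z\,G(X,Y)P^{2t}(X,Y)\le\frac{8V}z .$$

Let $v$ count the entries of the whole round. It is a sum of $K$ independent copies of $y$, and $P^tv$ has mean $(4K/z)\mathbf 1$. By independence and Cauchy-Schwarz,
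$$\mathbb E\,\|P^tv-(4K/z)\mathbf 1\|_1^2\le8KVN/z.$$
By Markov's inequality, the bound
$$\|P^tv-(4K/z)\mathbf 1\|_1\le\epsilon K\tag{4.5}$$
fails with probability at most $N/(8z)$. Summing over the powers of two $z\ge N$, we see that (4.5) holds in all these rounds with probability at least $3/4$. Assume that it does.

The list length $\ell=\|P^tv\|_1$ is then within $\epsilon K$ of $4KN/z$, so none of these rounds fails. In the round with $N\le z<2N$ we have $\ell\ge K$. Hence the algorithm returns in some round with $z\ge N$. For the returned list, (4.5) gives
$$\|P^tv-(\ell/N)\mathbf 1\|_1\le2\epsilon K\le2\epsilon\ell.$$
This says that the output distribution $P^tv/\ell$ is $\epsilon$-close to uniform. □

## 5 A Lower Bound for Arbitrary Samplers

We now show that the base in Theorem 10(b) cannot be improved, whether or not the sampler is a Markov chain.

**Definition 3. (Sampler with advice)** *An $(S,T)$-sampler on $n$ attributes is a randomized algorithm that reads a string of at most $S$ bits, makes at most $T$ queries to a closure operator $\phi$, and outputs a set. For every $\phi$, some string must make the output $1/2$-close to the uniform distribution on the closed sets.*

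The string may depend on $\phi$ arbitrarily, and computation is free. Preprocessing needs time at least $S$ to write $S$ bits, so a lower bound on $S$ also bounds its running time. Theorem 10(b) gives a sampler with $S=(5/4)^n\mathrm{poly}(n)$ and $T=\mathrm{poly}(n)$.

The proof hides the packing of Lemma 5 by declaring all small sets closed. It then removes the advice by repetition and a union bound, as in the multi-instance method of [5].

**Theorem 11.** *For every $\zeta\in(0,1/4)$ there is a $\theta>0$ such that, for all large $n$, no $(S,T)$-sampler has both $S\le(5/4-\zeta)^n$ and $T\le2^{\theta n}$.*

*Proof.* Take $\theta,s,k,M,p$ and the random sets $B_i$ from Lemma 5 with $b=n$. Let the closed sets be $A$, all sets of size less than $k$, and all subsets of the $B_i$. Then $\phi(X)=X$ for these sets, and $\phi(X)=A$ for all others.

There are at most $n\binom nk\le M2^s/n$ sets of size less than $k$. Call $\phi$ *regular* if $N\ge\frac34M2^s$. By Lemma 5(ii), this has probability $1-o(1)$.

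Suppose that a sampler as in the statement exists, and fix an advice string. Consider the experiment that runs the sampler $M$ times independently and also queries each output. It makes at most $U=M(T+1)$ queries, and $Up=o(1)$ by Lemma 5(i). An index $i$ is *hit* once a subset of $B_i$ of size at least $k$ has been queried. The experiment *succeeds* if at least $M/8$ indices are hit.

*Correct advice makes success likely.* Let $\phi$ be regular, and suppose the string is correct for $\phi$. As long as fewer than $M/8$ indices are hit, at most
$$1+M2^s/n+M2^s/8\le N/4$$
closed sets equal $A$, have size less than $k$, or lie in a $B_i$ that is already hit. The next run outputs a closed set outside this collection with probability at least $3/4-1/2=1/4$, and then a new index is hit. By Chernoff's bound the experiment succeeds with probability at least $1/2$.

*For random $\phi$, success is very unlikely.* Strengthen the oracle so that it reveals $i$ and $B_i$ whenever $i$ is hit. The revealed information determines all answers of $\phi$.

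Given the history, the unrevealed sets $B_i$ are independent. Each is conditioned only on containing no earlier query of size at least $k$, an event of probability at least $1-Up\ge1/2$. So the next query hits the unrevealed indices independently, each with probability at most $2p$. A union bound over $\lceil M/8\rceil$ indices and the times at which they are first hit bounds the success probability by
$$2^M(2Up)^{\lceil M/8\rceil}\le2^{-2M}$$
for large $n$.

Together, these two bounds show that $\phi$ is regular and the fixed string is correct with probability at most $2\cdot2^{-2M}$. There are at most $2^{S+1}\le2^M$ strings. Hence, with probability $1-o(1)$, no string is correct for $\phi$. This contradicts Definition 3. □

## 6 Discussion

The two-part example of [3] can be strengthened to $(5/4-o(1))^n$ parts, and no further. Up to polynomial factors, a preprocessing budget of $(5/4)^n$ makes the original chain usable on every context. These polynomial factors are large, and we make no claim of practicality.

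Given the list, the generated concepts are independent draws from one fixed distribution that is $\epsilon$-close to uniform. We do not claim that the joint distribution of exponentially many draws is close to that of independent uniform ones.

The restriction to the uniform target is mild. Suppose a potential $F$ takes values in a known interval $[1,\Lambda]$. The stationary flow between two concepts is then proportional to $\min\{F(I)q(I,I'),F(I')q(I',I)\}$, so all conductances change by a factor of at most $\Lambda$. Also, accepting a sample $I$ from Theorem 10 with probability $F(I)/\Lambda$ gives error at most $2\Lambda\epsilon$ after at most $\Lambda$ expected trials. Theorems 4, 6, and 10 thus extend with polynomial losses to the support and area potentials of [3], for which $\Lambda\le nm+1$.

One gap remains. The bottlenecks of Theorem 6 occur in contexts with linearly many objects, but we have not shown that they contain most of the concepts. Theorem 11 covers all algorithms, but only in the oracle model. It is open whether contexts with polynomially many objects can force the concept chain to use $(5/4-o(1))^n$ start states.

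## References

[1] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 62(5), 2015.

[2] Y. Bastide, R. Taouil, N. Pasquier, G. Stumme, and L. Lakhal. Mining frequent patterns with counting inference. *SIGKDD Explorations*, 2(2):66–75, 2000.

[3] M. Boley, T. Gärtner, and H. Grosskreutz. Formal concept sampling for counting and threshold-free local pattern mining. In *SDM*, 2010.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. In *FOCS*, 2020.

[6] K. Clinch, S. Gaspers, S. Mackenzie, and Q. Wang. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393, 2026.

[7] P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.*, 3(3), 1993.

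[8] S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 11, 2006.

[9] L. A. Goldberg, R. Gysel, and J. Lapinskas. Approximately counting locally-optimal structures. *J. Comput. Syst. Sci.*, 82(6), 2016.

[10] S. W. Golomb. The limiting behavior of the Z-channel. *IEEE Trans. Inf. Theory*, 26(3), 1980.

[11] T. Hamrouni, S. Ben Yahia, and E. Mephu Nguifo. Succinct minimal generators: Theoretical foundations and applications. *Int. J. Found. Comput. Sci.*, 19(2), 2008.

[12] F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

[13] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61(6), 2014.

[14] A. Montanari and G. Semerjian. On the dynamics of the glass transition on Bethe lattices. *J. Stat. Phys.*, 124, 2006.

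[15] M. Sipser and D. A. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 42(6), 1996.

[16] A. Q. Wang, M. Pollock, G. O. Roberts, and D. Steinsaltz. Regeneration-enriched Markov processes with application to Monte Carlo. *Ann. Appl. Probab.*, 31(2), 2021.
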